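# Admissibility of Preliminary Test Estimators in ULAN Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Preliminary test estimators are discontinuous, hence inadmissible under total squared error. We show that this verdict can be reversed when estimators are compared through their mean square error *matrices*. In uniformly locally asymptotically normal (ULAN) models, the preliminary test estimator built from efficient estimators and the chi-square test is locally asymptotically admissible for this criterion if and only if at least two restrictions are tested. With two or more restrictions, admissibility holds for every test whose limiting acceptance region is bounded and convex. With three or more, and for bounded regions with a smooth connected boundary, convexity is also necessary. For all-subsets selection among linearly independent groups of restrictions by an AIC-type criterion, we show that the post-selection estimator is admissible if and only if the groups are orthogonal and each has at least two members. Finally, in Gaussian regression with unknown variance, estimation after an $F$-test of two or more restrictions is admissible for the matrix criterion in finite samples.

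*Key words and phrases:* Admissibility, LAN models, Mean square error matrix, Model averaging, Model selection, Preliminary test estimation.

## 1. Introduction

A statistician who suspects that a parameter $\theta\in\Theta\subset\mathbb R^p$ satisfies $q$ linear restrictions may test them, and then report a constrained estimator $\hat\theta_{\rm C}$ or an unconstrained estimator $\hat\theta_{\rm U}$. Writing $\mathcal A_n$ for the event that the test accepts, this gives the preliminary test estimator (PTE) of Bancroft (1944),
$$
\hat\theta_{\rm PTE}=\hat\theta_{\rm U}-\mathbb I[\mathcal A_n]\,(\hat\theta_{\rm U}-\hat\theta_{\rm C}). \tag{1.1}
$$
We call *averaging estimator* any estimator obtained by replacing the indicator in (1.1) with a data-dependent weight in $[0,1]$.

Decision theory has judged (1.1) unfavourably since Cohen (1965). Under total squared error, admissible estimators of a normal mean are generalized Bayes, hence smooth (Brown, 1971), whereas (1.1) jumps. Sclove, Morris and Radhakrishnan (1972) gave a Stein-type improvement for $q\ge3$. Continuous alternatives were studied by Bickel (1984), Hjort and Claeskens (2003) and Hansen (2016), among many others; see Judge and Bock (1978) and Saleh (2006) for overviews. The admissibility results that we know of either add a complexity cost to the loss (Meeden and Arnold, 1979) or allow only other selection rules as competitors (Kempthorne, 1984).

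Paindaveine, Rasoafaraniaina and Verdebout (2019) obtained the asymptotic mean square error (AMSE) of (1.1) in ULAN models, and their 2022 paper treats several tests. This AMSE is a matrix, which they reduce to a weighted trace in order to compare the PTE with $\hat\theta_{\rm U}$ and $\hat\theta_{\rm C}$. The matrix itself is a classical criterion in this literature (Toro-Vizcarrondo and Wallace, 1968): a smaller matrix means a smaller error for every linear combination of the parameters. Related criteria are considered by Brown (1975) and Matsuda and Strawderman (2022). To our knowledge, it has not been determined whether *any* estimator improves on the AMSE matrix of the PTE.

The objective of this paper is to answer that question. For efficient $\hat\theta_{\rm U}$ and $\hat\theta_{\rm C}$, and tests with a bounded limiting acceptance region $A$, the answer depends on the geometry of the jump.

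- If $q\ge2$ and $A$ is convex, the PTE is admissible. Any estimator that is as good as the PTE is even asymptotically equivalent to it. This covers the chi-square test at every level.
- If $q=1$, the chi-square PTE is inadmissible, but no averaging estimator improves on it.
- If the boundary of $A$ has a saddle point, an explicit averaging estimator improves on the PTE. For $q\ge3$ and smooth connected boundaries, the PTE is therefore admissible if and only if $A$ is convex. This is the condition of Birnbaum (1955) and Stein (1956) for admissibility of the *test*.

We also characterize admissibility for all-subsets selection among groups of restrictions, and prove a finite-sample result for the $F$-test.

The admissibility proofs combine two classical devices. The differential inequality of Hodges and Lehmann (1951) is applied along every line of the local parameter space. These lines are then sent to infinity, as in Stein's (1956) argument for tests. The improvements are local perturbations, an idea used by Shao and Strawderman (1994) for the positive-part James–Stein estimator.

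Section 2 gives the assumptions and Section 3 the main results. Section 4 treats linear regression and multisample covariance estimation. All proofs are in the appendix.

## 2. ULAN models and the matrix criterion

Fix a point $\theta$ of the open set $\Theta$. We only need the following consequence of ULAN.

**Assumption A.** There are invertible matrices $\nu_n\to0$, a positive definite matrix $\Gamma$ and random vectors $\Delta_n$ such that, under ${\rm P}^{(n)}_\theta$, $\Delta_n$ converges weakly to $\mathcal N(0,\Gamma)$ and, for every $\tau\in\mathbb R^p$,
$$
\log\frac{d{\rm P}^{(n)}_{\theta+\nu_n\tau}}{d{\rm P}^{(n)}_\theta}=\tau'\Delta_n-\tfrac12\tau'\Gamma\tau+o_{\rm P}(1).
$$

Put $X_n=\Gamma^{-1/2}\Delta_n$ and $\mu=\Gamma^{1/2}\tau$. For an estimator sequence $\hat\theta$, put $Z_n(\hat\theta)=\Gamma^{1/2}\nu_n^{-1}(\hat\theta-\theta)$. All $o_{\rm P}(1)$ terms are under ${\rm P}^{(n)}_\theta$.

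We say that $\hat\theta$ has *limit rule* $\delta$ if $Z_n(\hat\theta)=\delta(X_n)+o_{\rm P}(1)$ and $\delta$ is almost everywhere (a.e.) continuous. Its AMSE matrix under $\theta+\nu_n\tau$ is then $\Gamma^{-1/2}M_\mu(\delta)\Gamma^{-1/2}$, where
$$
M_\mu(\delta)={\rm E}_\mu\big[(\delta(X)-\mu)(\delta(X)-\mu)'\big],\qquad X\sim\mathcal N(\mu,I_p).
$$
Competitors need not have a limit rule. For an arbitrary sequence $\tilde\theta$ and $a\in\mathbb R^p$, let
$$
r_\tau(\tilde\theta;a)=\sup_{K>0}\ \limsup_{n\to\infty}\ {\rm E}_{\theta+\nu_n\tau}\Big[\min\big\{K,\big(a'\{\nu_n^{-1}(\tilde\theta-\theta)-\tau\}\big)^2\big\}\Big].
$$
When there is a limit rule, this is the quadratic form of the AMSE matrix at $a$.

We say that $\tilde\theta$ is *as good as* $\hat\theta$ if $r_\tau(\tilde\theta;a)\le r_\tau(\hat\theta;a)$ for all $\tau$ and $a$. It *dominates* $\hat\theta$ if moreover one of these inequalities is strict. The estimator $\hat\theta$ is *admissible* (at $\theta$) if nothing dominates it. It is *rigid* if every $\tilde\theta$ that is as good as $\hat\theta$ satisfies $\nu_n^{-1}(\tilde\theta-\hat\theta)=o_{\rm P}(1)$. By contiguity, rigid estimators are admissible.

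**Assumption B.** For some $q$-dimensional subspace $N\subset\mathbb R^p$, with orthogonal projection $P$:

(i) $\hat\theta_{\rm U}$ and $\hat\theta_{\rm C}$ have limit rules $x$ and $x-Px$, respectively;

(ii) $\mathbb I[\mathcal A_n]=\mathbb I[PX_n\in A]+o_{\rm P}(1)$, where $A$ is a bounded Borel subset of $N$ whose boundary is Lebesgue-null in $N$.

Part (i) expresses the efficiency of both estimators at a point $\theta$ that satisfies the restrictions. If $\nu_n=n^{-1/2}I_p$ and the restrictions read $R\theta=0$, then $N$ is the range of $\Gamma^{-1/2}R'$. The efficient Wald, score and likelihood ratio tests at level $\alpha\in(0,1)$ give the ball $A=\{x\in N:\|x\|^2\le\chi^2_{q,1-\alpha}\}$; we then speak of the *chi-square PTE*. Under Assumption B, the PTE has limit rule
$$
\delta_A(x)=x-\mathbb I[Px\in A]\,Px .
$$

## 3. Admissibility results

Our main result is the following.

**Theorem 1.** *Let Assumptions A and B hold, with $q\ge2$ and $A$ convex. Then $\hat\theta_{\rm PTE}$ is rigid, hence admissible.*

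Consequently, a Stein-type, Bayesian or averaging estimator that improves on the trace of the AMSE of such a PTE must be strictly worse for some linear combination under some local alternative. The theorem does not say that this loss is large: its proof uses remote alternatives, where the differences in risk can be very small.

The condition $q\ge2$ enters through an elementary fact. Through each point outside a compact convex set there passes a line that misses the set. This fails in dimension one, and so does the theorem.

**Theorem 2.** *Let Assumptions A and B hold, with $q=1$ and $A=[-z_0,z_0]$, $z_0>0$. Then*

*(i) $\hat\theta_{\rm PTE}$ is inadmissible;*

*(ii) any averaging estimator $\tilde\theta$ that is as good as $\hat\theta_{\rm PTE}$ satisfies $\nu_n^{-1}(\tilde\theta-\hat\theta_{\rm PTE})=o_{\rm P}(1)$.*

Part (i) is essentially the classical result, and we recover it from Theorem 4(iii) below. Together, Theorems 1 and 2 show that *the chi-square PTE is admissible if and only if $q\ge2$*, whatever its level.

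We turn to the role of convexity. Call $x_0$ a *saddle point* of $A$ if, in suitable orthonormal coordinates $(y,t)\in\mathbb R^{q-1}\times\mathbb R$ on $N$, the set $A$ coincides near $x_0$ with $\{t<\psi(y)\}$, where $\psi$ is $C^2$ and its Hessian at that point has eigenvalues of both signs.

**Theorem 3.** *Let Assumptions A and B hold, with $q\ge3$.*

*(i) If $A$ has a saddle point, there is an open set $\mathcal L\subset N$ around it such that $\hat\theta_{\rm PTE}$ is dominated by the estimator equal to $(\hat\theta_{\rm U}+\hat\theta_{\rm C})/2$ when $PX_n\in\mathcal L$ and to $\hat\theta_{\rm PTE}$ otherwise.*

*(ii) If $A$ is open and its boundary is a connected $C^\infty$ hypersurface, then $\hat\theta_{\rm PTE}$ is admissible if and only if $A$ is convex.*

In (i), $PX_n$ may be replaced with any asymptotically equivalent statistic. Connectedness cannot be dropped in (ii), as the next result shows when $A$ is a spherical shell.

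**Proposition 1.** *Let Assumptions A and B hold, with $q\ge2$ and $A=A_1\setminus A_2$, where $A_2\subset A_1$ are bounded convex sets. Then $\hat\theta_{\rm PTE}$ is rigid.*

We now consider selection among several submodels, at a point $\theta$ that belongs to all of them.

**Assumption C.** $\mathcal F$ is a finite family of distinct subspaces of $\mathbb R^p$ that contains $\{0\}$. Each $N\in\mathcal F$, with projection $P_N$, comes with an estimator $\hat\theta_N$ with limit rule $x-P_Nx$, a statistic $Q_N=\|P_NX_n\|^2+o_{\rm P}(1)$, and a constant $c_N$. Here $c_{\{0\}}=0$ and $c_N>0$ otherwise.

Let $\hat\theta_{\rm S}=\hat\theta_{\hat N}$, where $\hat N$ minimizes $Q_N-c_N$. The space $\{0\}$ represents the full model. Akaike's criterion (AIC) corresponds to $c_N=2\dim N$.

**Theorem 4.** *Let Assumptions A and C hold.*

*(i) Let $N_1,\dots,N_J$ be linearly independent non-zero subspaces. Let $\mathcal F$ consist of the sums $\sum_{j\in S}N_j$, $S\subset\{1,\dots,J\}$, with constants $\sum_{j\in S}c_j$, where $c_j>0$. Then $\hat\theta_{\rm S}$ is admissible if and only if the $N_j$ are pairwise orthogonal and all have dimension at least two. In that case it is rigid.*

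*(ii) If $\mathcal F$ is a chain $\{0\}=N_0\subset N_1\subset\dots\subset N_J$ with $\dim N_j-\dim N_{j-1}\ge2$ for all $j$, then $\hat\theta_{\rm S}$ is rigid.*

*(iii) If $\mathcal F$ contains a one-dimensional space, then $\hat\theta_{\rm S}$ is inadmissible.*

Thus AIC order selection is inadmissible when each order adds one parameter, and admissible when each order adds at least two. Our results do not classify unbounded acceptance regions, general non-convex regions for $q=2$, or arbitrary families $\mathcal F$.

## 4. Two specific applications

### 4.1 Linear regression

Let $Y\sim\mathcal N(G\beta,\sigma^2I_n)$, where $G$ is an $n\times p$ matrix of rank $p<n$ and both $\beta$ and $\sigma$ are unknown. Let $\hat\beta_{\rm PTE}$ be the restricted least squares estimator if the $F$-test of $q$ independent linear restrictions accepts at level $\alpha\in(0,1)$, and the ordinary least squares estimator otherwise. For this estimator, no asymptotics are needed.

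**Theorem 5.** *Let $q\ge2$. If an estimator $\tilde\beta$ satisfies*
$$
{\rm E}\big[(\tilde\beta-\beta)(\tilde\beta-\beta)'\big]\le{\rm E}\big[(\hat\beta_{\rm PTE}-\beta)(\hat\beta_{\rm PTE}-\beta)'\big]
$$
*in the positive semidefinite order for all $\beta$ and $\sigma$, then $\tilde\beta=\hat\beta_{\rm PTE}$ almost surely.*

### 4.2 Multisample estimation of covariance matrices

Paindaveine, Rasoafaraniaina and Verdebout (2019, Section 4.2) consider $m\ge2$ Gaussian samples in dimension $k\ge2$. Each covariance matrix is split into a scale and a shape, the latter having $d_k=k(k+1)/2-1\ge2$ free entries. Homogeneity of scales, of shapes and of covariance matrices impose $m-1$, $(m-1)d_k$ and $(m-1)(d_k+1)$ restrictions, respectively.

Consider the corresponding chi-square PTEs, built from efficient estimators. By Theorems 1 and 2, the shape and covariance PTEs are admissible at every point of their null hypotheses. The scale PTE is admissible there if and only if $m\ge3$.

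The information matrix is block-diagonal in scales and shapes, so the two groups of restrictions are orthogonal. By Theorem 4(i), the estimator that tests them separately and imposes those that are accepted is admissible under covariance homogeneity if and only if $m\ge3$.

## Appendix: Proofs

We write $\varphi$ for the standard normal density in any dimension and $\Phi$ for the univariate distribution function. The letter $K$ denotes a finite constant, which may change from line to line and never depends on $\mu$. A rule $\delta$ is as good as $\delta_0$ if $M_\mu(\delta)\le M_\mu(\delta_0)$ for all $\mu$, and domination of rules is defined accordingly.

**Lemma 1.** *Let $\hat\theta$ have a limit rule $\delta_0$ with finite $M_\mu(\delta_0)$ for all $\mu$. If every rule as good as $\delta_0$ equals $\delta_0$ a.e., then $\hat\theta$ is rigid. If an a.e. continuous rule $\delta$ dominates $\delta_0$, then $\hat\theta$ is inadmissible.*

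**Proof.** For the second claim, use $\theta+\nu_n\Gamma^{-1/2}\delta(X_n)$.

For the first, let $\tilde\theta$ be as good as $\hat\theta$. Since $r_0(\tilde\theta;a)<\infty$ for all $a$, the sequence $(Z_n(\tilde\theta),X_n)$ is tight under ${\rm P}^{(n)}_\theta$. Let $(Z,X)$ be a subsequential weak limit. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $\theta+\nu_n\tau$ is obtained by tilting with $\exp(\mu'X-\|\mu\|^2/2)$. Hence $X\sim\mathcal N(\mu,I_p)$, and the law of $Z$ given $X$ does not depend on $\mu$. With $\delta(X)={\rm E}[Z|X]$, monotone convergence gives
$$
M_\mu(\delta)+{\rm E}_\mu\big[{\rm Var}[Z|X]\big]={\rm E}_\mu[(Z-\mu)(Z-\mu)']\le M_\mu(\delta_0).
$$
Thus $\delta=\delta_0$ a.e. and ${\rm Var}[Z|X]=0$. Every limit point therefore satisfies $Z=\delta_0(X)$, so that $Z_n(\tilde\theta)-\delta_0(X_n)=o_{\rm P}(1)$. $\square$

**Lemma 2.** *Let $T\sim\mathcal N(s,\sigma^2)$, and let $U$ be independent of $T$, with a law free of $s$. For real functions $g,g_0$ of $(T,U)$, put $b(s)={\rm E}_s[g]$ and $H(s)={\rm E}_s[g^2]$, and define $b_0,H_0$ similarly. Assume that $H_0$ is bounded and integrable, and that ${\rm E}_s[(T-s+g)^2]\le{\rm E}_s[(T-s+g_0)^2]$ for all $s$. Then*
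$$
\int{\rm E}[g(t,U)^2]\,dt\le\int{\rm E}[g_0(t,U)^2]\,dt, \tag{A.1}
$$
*and $2\sigma^2\{b_0(s)-b(s)\}\le\int_s^\infty H_0$ for all $s$.*

**Proof.** The first risk equals $\sigma^2+2\sigma^2\,db/ds+H$. With $D=b-b_0$, the assumption thus reads
$$
2\sigma^2\,\frac{dD}{ds}+H\le H_0 . \tag{A.2}
$$
Both risks are bounded, hence so is $D$. Integrating (A.2) then shows that $H$ is integrable. Since $D^2\le2H+2H_0$, the function $D$ tends to zero along a sequence going to $+\infty$ and along one going to $-\infty$.

Integrating (A.2) between these sequences gives $\int H\le\int H_0$, which is (A.1) by Fubini's theorem. Integrating from $s$ to the first sequence gives the other claim. $\square$

**Lemma 3.** *Let $P$ project onto a subspace $N$ with $\dim N\ge2$. Let $C\subset\mathbb R^p$ be closed and convex, with $PC$ bounded, and let $g:\mathbb R^p\to\mathbb R^p$ be measurable. Assume that for each unit vector $e\in N$ there is a $K$ such that*
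$$
{\rm E}_\mu[(e'g(X))^2]\le K\,{\rm P}_\mu[X\in C]\qquad\text{for all }\mu\perp e. \tag{A.3}
$$
*Then $Pg=0$ a.e. outside $C$.*

**Proof.** Fix $e$. The convex set $C+\mathbb Re$ is closed, because $e'x$ is bounded on $C$. It is therefore a countable intersection of half-spaces $\{u'x\le v\}$ with $u\perp e$. For such a half-space, taking $\mu=\lambda u$ with $\lambda>0$ in (A.3) gives
$$
\int(e'g(x))^2\exp\{\lambda(u'x-v)\}\,\varphi(x)\,dx\le K .
$$
Letting $\lambda\to\infty$ shows that $e'g=0$ a.e. on $\{u'x>v\}$. Hence $e'g=0$ a.e. outside $C+\mathbb Re$. Off a single null set, this holds for all $e$ in a countable dense subset of the unit sphere of $N$.

Let $x\notin C$ be outside that null set. The set $C\cap(x+N)$ is compact and convex, and does not contain $x$. Since $\dim N\ge2$, some line $x+\mathbb Re$ with $e\in N$ misses it. By compactness, so do the lines with nearby directions in $N$. Thus $e'g(x)=0$ for a set of vectors $e$ that spans $N$. $\square$

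**Lemma 4.** *Let $N$, $P$ and $C$ be as in Lemma 3, and let the rule $\delta_0$ satisfy $P\delta_0(x)=\mathbb I[x\notin C]\,Px$ a.e. If $\delta$ is as good as $\delta_0$, then $P\delta=P\delta_0$ a.e.*

**Proof.** Put $g(x)=\delta(x)-x$. Fix a unit vector $e\in N$ and $\mu\perp e$. Apply Lemma 2 along the line $\{\mu+se\}$, with $T=e'X$, $U=X-Te$, and the functions $e'g(X)$ and $-T\,\mathbb I[X\in C]$. Since $T$ is bounded on $C$, the lemma applies, and the right-hand side of (A.1) is at most $K\,{\rm P}_\mu[X\in C]$. The left-hand side is at least ${\rm E}_\mu[(e'g(X))^2]$.

Lemma 3 now gives $P\delta(x)=Px$ a.e. outside $C$. Comparing the traces of $PM_0(\delta)P$ and $PM_0(\delta_0)P$ yields ${\rm E}_0\big[\|P\delta(X)\|^2\,\mathbb I[X\in C]\big]\le0$. $\square$

**Proof of Theorem 1.** We may take $A$ closed. Let $\delta$ be as good as $\delta_A$. Lemma 4 with $C=A+N^\perp$ gives $P\delta=P\delta_A$ a.e. For a unit vector $e\perp N$, we have $e'\delta_A(x)=e'x$, so (A.1) with $g_0=0$ gives $e'\delta(x)=e'x$ a.e. Hence $\delta=\delta_A$ a.e., and Lemma 1 concludes. $\square$

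**Proof of Proposition 1.** Take the $A_i$ closed, put $C_i=A_i+N^\perp$, and let $\delta$ be as good as $\delta_A$. As in the last two proofs, $(I_p-P)\delta(x)=(I_p-P)x$ a.e., and $\delta(x)=x$ a.e. outside $C_1$.

For a unit vector $e\in N$ and $\mu\perp e$, the inequality $e'M_\mu(\delta)e\le e'M_\mu(\delta_A)e$ then reduces to
$$
{\rm E}_\mu\big[(e'\delta(X))^2\,\mathbb I[X\in C_1]\big]\le{\rm E}_\mu\big[(e'X)^2\,\mathbb I[X\in C_2]\big].
$$
By Lemma 3, $P\delta=0$ a.e. on $C_1\setminus C_2$. In (A.1), the contribution of $C_1\setminus C_2$ to the left-hand side therefore equals the whole right-hand side. This forces $\delta(x)=x$ a.e. on $C_2$. $\square$

**Proof of Theorem 2.** Part (i) is Theorem 4(iii), proved below, for $\mathcal F=\{\{0\},N\}$ and $c_N=z_0^2$.

For (ii), the rule $\delta$ in the proof of Lemma 1 has the form $x-w(x)Px$ with $0\le w\le1$, and it suffices to show that $\delta=\delta_A$ a.e. Let the unit vector $e$ span $N$, and put $T=e'X$ and $\mu=se$. The last claim of Lemma 2, with $g=-wT$ and $g_0=-T\,\mathbb I[|T|\le z_0]$, gives
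$$
{\rm E}_s[wT]\le K\varphi(s-z_0)\qquad\text{for }s\ge z_0+1 .
$$
The contribution of $\{T<0\}$ to this expectation is $O(\varphi(s))$. Dividing by $\varphi(s-z_0)$, we see that
$$
{\rm E}_0\big[wT\exp\{s(T-z_0)\}\,\mathbb I[T>z_0]\big]
$$
stays bounded as $s\to\infty$. Hence $w=0$ a.e. on $\{T>z_0\}$, and similarly on $\{T<-z_0\}$. Comparing the risks at $\mu=0$ gives $w=1$ a.e. on $\{|T|\le z_0\}$. $\square$

Smoothing a jump over a layer of width $\ell$ gains a term of order $\ell$ and loses a term of order $\ell^2$ that grows with $\|\mu\|$. The next lemma shows that, on a saddle, the gain prevails for all $\mu$ at once.

**Lemma 5.** *Let $\Omega\subset\mathbb R^{q-1}$ be an open ball of radius at most one, and let $\psi\in C^2(\bar\Omega)$. Assume that $\pm v_\pm'\nabla^2\psi\,v_\pm\ge\eta>0$ on $\Omega$, for two unit vectors $v_\pm$. Put*
$$
s(y)=(y,\psi(y)),\qquad d(y)={\rm dist}(y,\partial\Omega),\qquad \ell(y)=\varepsilon\,d(y)^{4q+10}.
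$$
*For all small $\varepsilon>0$, all $\mu\in\mathbb R^q$ and all unit vectors $e$,*
$$
I_2(\mu):=\int_\Omega\frac{\ell^2}{d^2}(1+\|\mu\|)^2\exp(\mu's+\|\mu\|\ell)\,dy\ \le\ K\varepsilon\,I_1(\mu,e),
$$
*where $I_1(\mu,e):=\int_\Omega\ell\,(e's)^2\exp(\mu's)\,dy>0$ and $K$ does not depend on $\varepsilon$, $\mu$ or $e$.*

**Proof.** Let $L\ge1$ be a Lipschitz constant of $s$, and put $\kappa=\min\{1/2,\eta/(8L)\}$. For each unit vector $u=(\bar u,u_q)$ and each closed ball $B(y,\rho)\subset\Omega$,
$$
\max_{B(y,\rho)}u's\ \ge\ u's(y)+\kappa\rho^2. \tag{A.4}
$$
Indeed, if $|u_q|\le1/(4L)$, a step of length $\rho$ along $\bar u$ increases $u's$ by at least $\rho/2$. Otherwise, take $v=v_+$ or $v=v_-$ according to the sign of $u_q$. One of the two steps $\pm\rho v$ then increases $u's$ by at least $|u_q|\eta\rho^2/2$.

Fix $y_0\in\Omega$, and put $d_0=d(y_0)$, $\rho_0=d_0/4$, $\rho_1=\kappa\rho_0^2/(4L)$ and $\rho_2=\kappa\rho_1^2/(4L)$. By (A.4) and the Lipschitz property, there is $y_1\in B(y_0,\rho_0)$ such that
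$$
\mu's\ge\mu's(y_0)+\kappa d_0^2\|\mu\|/32\qquad\text{on }B(y_1,2\rho_1).
$$
By (A.4) with $u=e$, there is $y_2\in B(y_1,\rho_1)$ with $|e's(y_2)|\ge\kappa\rho_1^2/2$. Hence $|e's|\ge\kappa\rho_1^2/4$ on $B(y_2,\rho_2)$. This ball lies in $B(y_1,2\rho_1)\subset B(y_0,d_0/2)$, where $\ell\ge\ell(y_0)/K$. Since $\rho_1^2$ and $\rho_2$ are constant multiples of $d_0^4$, integrating over $B(y_2,\rho_2)$ gives
$$
K\,I_1\ \ge\ \ell(y_0)\,d_0^{4q+4}\exp\{\mu's(y_0)+\kappa d_0^2\|\mu\|/32\}.
$$
For $\varepsilon\le\kappa/64$, the integrand of $I_2$ at $y_0$ is therefore at most
$$
K I_1\,\ell(y_0)\,d_0^{-4q-6}(1+\|\mu\|)^2\exp(-\kappa d_0^2\|\mu\|/64)\le KI_1\,\ell(y_0)\,d_0^{-4q-10}=K\varepsilon I_1 .
$$
Integrating over $y_0$ proves the lemma. $\square$

**Proof of Theorem 3.** (i) Identify $N$ with $\mathbb R^q$, with last basis vector $e_q$. Lemma 5 applies on a small ball $\Omega$ around the saddle point. Put
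$$
\mathcal L=\{s(y)+te_q:\ y\in\Omega,\ |t|<\ell(y)\}.
$$
Let $\delta(x)=x-Px/2$ if $Px\in\mathcal L$, and $\delta(x)=\delta_A(x)$ otherwise. This is the limit rule of the estimator in the statement.

The difference $\delta-\delta_A$ is an $N$-valued function of $Px$. By independence of $PX$ and $X-PX$, the matrix $\mathcal D_\mu=M_\mu(\delta)-M_\mu(\delta_A)$ vanishes on $N^\perp$, so we may work in $N$.

For a unit vector $e$ and $x=s(y)+te_q\in\mathcal L$, the squared error in direction $e$ changes by
$$
\tfrac14(e'x)^2-(e'x)(e'\mu)\ \ \text{ if }t<0,\qquad -\tfrac34(e'x)^2+(e'x)(e'\mu)\ \ \text{ if }t>0 .
$$
At $t=0$, these two expressions add up to $-(e's)^2/2$. After multiplication by $\varphi(x)\exp(\mu'x)$, each has a $t$-derivative bounded by $K(1+\|\mu\|)^2\exp(\mu's+\|\mu\|\ell)$. Integrating over $t$ and $y$ gives
$$
\exp(\|\mu\|^2/2)\;e'\mathcal D_\mu e\le-\tfrac12\big(\inf_\Omega\varphi\circ s\big)\,I_1(\mu,e)+KI_2(\mu).
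$$
By Lemma 5, for small $\varepsilon$ this is negative for all $\mu$ and $e$.

(ii) Convexity suffices by Theorem 1. Conversely, if the PTE is admissible, part (i) shows that the second fundamental form of $\partial A$ is semidefinite at every point. A compact connected $C^\infty$ hypersurface of $\mathbb R^q$, $q\ge3$, with this property bounds a convex body (Sacksteder, 1960; do Carmo and Lima, 1969). Being open and bounded, $A$ is the interior of that body. $\square$

Under Assumption C, ties have limiting probability zero, and the limit rule of $\hat\theta_{\rm S}$ is
$$
\delta_{\mathcal F}(x)=x+\nabla V(x),\qquad V(x)=\tfrac12\max_{N\in\mathcal F}\big(c_N-\|P_Nx\|^2\big).
$$
The function $V$ is non-negative, bounded and Lipschitz, and $V+\|\cdot\|^2/2$ is convex. For a subspace $F$, let $V_F$ be the same maximum taken over the $N\subset F$ only, viewed as a function on $F$. For a unit vector $e\in F$, the distribution $\pi_e=\partial_e^2V_F+dz$ is a non-negative measure on $F$.

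**Lemma 6.** *Let $k:F\to F$ be bounded and measurable. Put $h(x)=\exp(-V(x))\,k(P_Fx)$ and $\mathcal D_\mu=M_\mu(\delta_{\mathcal F}+h)-M_\mu(\delta_{\mathcal F})$. Write $\mu_1=P_F\mu$ and*
$$
f(z)=\varphi(z-\mu_1)\,{\rm E}[\exp(-V(z+Y))],\qquad z\in F,
$$
*where $Y\sim\mathcal N(\mu-\mu_1,I)$ on $F^\perp$. Then $\mathcal D_\mu$ vanishes on $F^\perp$, and for unit vectors $e\in F$,*
$$
e'\mathcal D_\mu e\le\int_F\big\{-2(e'k)\,\partial_ef+(e'k)^2\varphi(z-\mu_1)\big\}\,dz. \tag{A.5}
$$
*Moreover, on any bounded open set $O\subset F$,*
$$
\partial_e^2f\le\varphi(z-\mu_1)\big\{K(1+\|\mu_1\|)^2\,dz-\eta\,\pi_e\big\} \tag{A.6}
$$
*as measures, where $K$ and $\eta>0$ do not depend on $\mu$ or $e$.*

**Proof.** We have, a.e.,
$$
(\delta_{\mathcal F}(x)-\mu)\,\varphi(x-\mu)\exp(-V(x))=-\nabla\{\varphi(x-\mu)\exp(-V(x))\}.
$$
Integrating over $F^\perp$ shows that $\mathcal D_\mu$ vanishes on $F^\perp$ and, since $V\ge0$, gives (A.5).

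For fixed $w\in F^\perp$, the function $\tilde V(z)=V(z+w)$ satisfies
$$
\partial_e^2\exp(-\tilde V)=\exp(-\tilde V)\big\{((\partial_e\tilde V)^2+1)\,dz-(\partial_e^2\tilde V+dz)\big\}.
$$
The measure $\partial_e^2\tilde V+dz$ is non-negative. It equals $\pi_e$ on $O$ whenever $w$ lies in
$$
\mathcal G=\{w\in F^\perp:\ \|P_Nw\|\ge\rho\ \text{ for all }N\in\mathcal F\text{ with }N\not\subset F\},
$$
provided that $\rho$ is large enough. By the product rule, (A.6) follows once ${\rm P}[Y\in\mathcal G]$ is bounded away from zero, uniformly in the mean $m$ of $Y$.

Choose $w_0\in F^\perp$ with $P_Nw_0\neq0$ for all $N\not\subset F$. Each set $\{t:\|P_N(m+tw_0)\|<\rho+1\}$ is an interval whose length is bounded uniformly in $m$. So $\mathcal G$ contains a unit ball within bounded distance of $m$, which gives the required bound. $\square$

**Proof of Theorem 4.** We prove the three parts in reverse order, using Lemma 1 throughout.

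(iii) Let $F\in\mathcal F$ be one-dimensional and identify it with $\mathbb R$. Put $z_0=\sqrt{c_F}$ and $t=\mu_1-z_0$. The measure $\pi_e$ has an atom of mass $z_0$ at $z_0$. Let $\eta_0=\eta z_0$, where $\eta$ comes from (A.6) with $O=(z_0-1,z_0+1)$. For $0<\ell<1$, define
$$
\chi(z)=\xi\,(\ell-|z-z_0|)_+,\qquad k_1(z)=\mathbb I[z>z_0]-\Phi(z-z_0),\qquad k=\frac{d\chi}{dz}+\gamma k_1,
$$
where $\xi=\eta_0/4$ and $\gamma=\eta_0^2\ell/8$.

Integration by parts and (A.6) give
$$
-2\int\frac{d\chi}{dz}\,\partial_ef\,dz\le-2\eta_0\xi\ell\,\varphi(t)+K\ell^2\exp(-t^2/4).
$$
Since $f(z)/\varphi(z-\mu_1)$ lies between $\exp(-\sup V)$ and $1$, there is $\eta_1>0$ such that
$$
-2\gamma\int k_1\,\partial_ef\,dz=2\gamma\Big(f(z_0)-\int\varphi(z-z_0)f(z)\,dz\Big)\le2\gamma\varphi(t)-\eta_1\gamma\exp(-t^2/4).
$$
Finally, $k_1^2(z)\le K\varphi(z-z_0)$, so that
$$
\int k^2\varphi(z-\mu_1)\,dz\le4\xi^2\ell\,\varphi(t)+K(\ell^2+\gamma^2)\exp(-t^2/4).
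$$
The coefficients of $\varphi(t)$ in these three bounds add up to zero. By (A.5),
$$
e'\mathcal D_\mu e\le(K\ell^2-\eta_1\eta_0^2\ell/8)\exp(-t^2/4),
$$
which is negative for all $\mu$ when $\ell$ is small.

(ii) We show by induction on $J$ that $h=0$ a.e. whenever $\delta_{\mathcal F}+h$ is as good as $\delta_{\mathcal F}$. For $J=0$, this is (A.1) with $g_0=0$.

For $J\ge1$, let $E=N_J\cap N_{J-1}^\perp$. Up to ties, $N_J$ is selected on the closed convex set
$$
C=\{x:\ \|(P_{N_J}-P_{N_j})x\|^2\le c_{N_J}-c_{N_j}\ \text{ for all }j<J\}.
$$
Here $P_EC$ is bounded and $P_E\delta_{\mathcal F}(x)=\mathbb I[x\notin C]\,P_Ex$ a.e. Lemma 4 gives $P_Eh=0$ a.e.

Let $e\in E$ be a unit vector. The negative semidefinite matrix $\mathcal D_\mu=M_\mu(\delta_{\mathcal F}+h)-M_\mu(\delta_{\mathcal F})$ satisfies $e'\mathcal D_\mu e=0$. Hence
$$
0=\mathcal D_\mu e={\rm E}_\mu\big[h(X)\{e'(X-\mu)+\partial_eV(X)\}\big]=\{(\partial_eh+h\,\partial_eV)*\varphi\}(\mu).
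$$
Since ${\rm E}_\mu\|h(X)\|^2$ is bounded in $\mu$, the distribution $\partial_eh+h\,\partial_eV$ is tempered. Taking Fourier transforms shows that it is zero. Thus $k=\exp(V)h$ has a version that is invariant under translations by $E$.

Now replace $\mu$ with $\mu+se$ and let $s\to\infty$. For $x$ in any compact set, $V(x+se)$ eventually equals $V_-(x)$, the function associated with the chain $N_0\subset\dots\subset N_{J-1}$. By dominated convergence, $x+\nabla V_-+\exp(-V_-)k$ is as good as $x+\nabla V_-$. The induction hypothesis gives $k=0$ a.e.

(i) Write $P_j=P_{N_j}$. Suppose first that the $N_j$ are orthogonal and have dimension at least two. Then $P_j\delta_{\mathcal F}(x)=\mathbb I[\|P_jx\|^2>c_j]\,P_jx$ a.e., and Lemma 4 applies to each $N_j$. The directions orthogonal to all $N_j$ are handled by (A.1) with $g_0=0$. This proves rigidity.

For the converse, part (iii) allows us to assume that all dimensions are at least two and that $N_1$ and $N_2$ are not orthogonal. Let $F=N_1+N_2$. By linear independence, the members of $\mathcal F$ contained in $F$ are $\{0\}$, $N_1$, $N_2$ and $F$.

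*Step 1: finding a saddle.* Choose unit vectors $u_j\in N_j$ maximizing $\omega=u_1'u_2$. Then $0<\omega<1$, $P_1u_2=\omega u_1$ and $P_2u_1=\omega u_2$. For small $\zeta>0$, put $a_j=\sqrt{c_j-\zeta}$. Let $z_*$ be the vector in the span of $u_1,u_2$ with $u_1'z_*=a_1$ and $u_2'z_*=-a_2$. Then $\|P_jz_*\|^2-c_j=-\zeta$ for $j=1,2$, while
$$
\|z_*\|^2=\frac{a_1^2+a_2^2+2\omega a_1a_2}{1-\omega^2}>c_1+c_2 .
$$
Near $z_*$, the maximum defining $V_F$ therefore involves only $N_1$ and $N_2$. These two spaces tie on the quadric $\Sigma=\{z'\Pi z=c_1-c_2\}$, where $\Pi=P_1-P_2$.

The quadratic form of $\Pi$ is positive definite on $N_1$ and negative definite on $N_2$, so $\Pi$ is invertible on $F$. The tangent hyperplane $(\Pi z_*)^\perp$ contains non-zero vectors of both $N_1$ and $N_2$. Hence, near $z_*$, the quadric $\Sigma$ is a graph $\{s(y):y\in\Omega\}$ as in Lemma 5, with $q=\dim F$.

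Across this graph, $\nabla V_F$ jumps by $\pm\Pi s$. So $\pi_e$ dominates the measure $K^{-1}(e'\Pi s)^2\,dy$ carried by the graph.

*Step 2: the improvement.* In the coordinates $z=s(y)+te_q$, put $\chi(z)=\xi\,(\ell(y)-|t|)_+$ for $y\in\Omega$, and $\chi=0$ elsewhere, with $0<\xi\le1$. Take $k=\nabla\chi$.

The vector $\nabla t=(-\nabla\psi,1)$ is a bounded multiple of $\Pi s(y)$, and $\|\nabla\ell\|\le K\ell/d$. Hence $(e'k)^2\le K\xi^2\{(e'\Pi s)^2+\ell^2/d^2\}$ on $\{|t|<\ell\}$. Also,
$$
\int_{-\ell}^{\ell}\exp(\mu_1'z)\,dt\le2\ell\exp(\mu_1's)\{1+\|\mu_1\|\ell\exp(\|\mu_1\|\ell)\}.
$$
We integrate by parts in (A.5) and apply (A.6). With $\tilde e=\Pi e/\|\Pi e\|$, this gives
$$
\exp(\|\mu_1\|^2/2)\;e'\mathcal D_\mu e\le(-\eta_2\xi+K\xi^2)\,I_1(\mu_1,\tilde e)+KI_2(\mu_1),
$$
where $\eta_2>0$ and $K$ do not depend on $\mu$, $e$, $\xi$ or $\varepsilon$. Choose $\xi$ so that the first coefficient is negative, and then take $\varepsilon$ small. By Lemma 5, $\mathcal D_\mu$ is negative definite on $F$ for every $\mu$. As it vanishes on $F^\perp$ and $h$ is a.e. continuous, $\hat\theta_{\rm S}$ is inadmissible. $\square$

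**Proof of Theorem 5.** After an affine change of parameter, the sufficient statistics are independent variables $X\sim\mathcal N(\mu,\sigma^2I_p)$ and $S\sim\sigma^2\chi^2_{n-p}$. The PTE becomes
$$
\delta_0=X-\mathbb I[\|PX\|^2\le cS]\,PX,
$$
where $c>0$ and $P$ projects onto a $q$-dimensional space $N$. By the conditional variance decomposition used in Lemma 1, it suffices to treat competitors of the form $X+g(X,S)$.

Fix a unit vector $e\in N$, a vector $\mu\perp e$ and $\sigma>0$. Apply Lemma 2 with $T=e'X$ and $U=(X-Te,\sqrt S)$; its conditions hold because $g_0^2\le cS\,\mathbb I[T^2\le cS]$. For $z\perp e$ and $r>0$, put
$$
\Psi(z,r)=\int(e'g(z+te,r^2))^2\,dt,\qquad \Lambda(z,r)=\|z-\mu\|^2+r^2-\frac{\|P\mu\|^2}{1+c}.
$$
Then (A.1) gives, with $K$ free of $\sigma$,
$$
\iint\Psi\,r^{n-p-1}\exp\Big(-\frac{\Lambda}{2\sigma^2}\Big)dz\,dr\ \le\ K\iint_{\|Pz\|^2\le cr^2}r^{n-p+2}\exp\Big(-\frac{\Lambda}{2\sigma^2}\Big)dz\,dr .
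$$
On the right-hand domain, $\|P\mu\|\le\|z-\mu\|+\sqrt c\,r$, so $\Lambda\ge0$ by the Cauchy–Schwarz inequality. The right-hand side thus stays bounded as $\sigma\to0$. It follows that $\Psi=0$ a.e. on $\{\Lambda<0\}$.

If $\|Pz\|^2>cr^2$, the vector $\mu=z+Pz/c$ is orthogonal to $e$ and gives $\Lambda(z,r)=r^2-\|Pz\|^2/c<0$. Countably many of the open sets $\{\Lambda<0\}$ therefore cover $\{\|Pz\|^2>cr^2\}$. Hence $e'g=0$ almost surely on the event $\{\|PX\|^2-(e'X)^2>cS\}$.

Since $q\ge2$, each point of the rejection region satisfies this last inequality for a non-empty open set of unit vectors $e\in N$. Letting $e$ range over a countable dense set, we obtain $Pg=0$ almost surely on the rejection region. For $e\perp N$, (A.1) with $g_0=0$ gives $e'g=0$ almost surely. Finally, comparing traces at $\mu=0$ shows that $P(X+g)=0$ almost surely on the acceptance region. Thus $X+g=\delta_0$ almost surely. $\square$
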